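# A direct proof of the ε-bandwidth bound for the sparse matrix exponential

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Zhang, Zhu and Hu justified filtering in the scaling and squaring algorithm by the following theorem. If $e^{\bar H2^{i-N}}$ approximates $e^{H2^{i-N}}$ with relative error less than $\varepsilon$, then the $\varepsilon$-bandwidth of $e^{H2^{i-N}}$ is at most the real bandwidth of $\bar H$ times the least degree of a sufficiently accurate scaled and squared Taylor polynomial. Their proof passes through five lemmas. In this paper, the theorem is proved directly from the definitions, for every norm and with the same constant, by one triangle inequality and one telescoping sum. Upper and lower bandwidths are taken to be nonnegative, as is usual. An example shows that this convention cannot be dropped and that the bound is attained. A short proof of their termination theorem for the filter is also given, with a bound on the number of iterations.

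**Key words:** matrix exponential, scaling and squaring, real bandwidth, $\varepsilon$-bandwidth, filtering

# 1. Introduction

The exponential

$$e^{H}=I+H+\frac{H^2}{2!}+\cdots \tag{1.1}$$

of a sparse matrix $H\in\mathbb C^{n\times n}$ is usually dense, but it is often close to a sparse matrix. This matters for the scaling and squaring algorithm (SSA) [1], which approximates $e^{H2^{i-N}}$ for $i=0,1,\dots,N$ in turn and has to store each of these approximations.

The standard explanation is that a polynomial of low degree in a banded matrix is again banded. In Ref. [2], this fact was used to bound the elements of inverses, and in Ref. [3] the method was applied to analytic functions of symmetric matrices. The exponential was studied in Ref. [4]. In Ref. [5], polynomials were used to construct sparse approximations of matrix functions. The same fact is recorded for unequal upper and lower bandwidths in Ref. [6, Eq. (2.2)], and for arbitrary sets of diagonals in Ref. [7, Lemma 3.2].

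In Ref. [8], Wu, Zhang, Zhu and Hu introduced two measures of sparsity. The real bandwidth $\lambda(A)$ is the least bandwidth obtainable by renumbering the indices. The $\varepsilon$-bandwidth $\beta(\varepsilon,A)$ is the least real bandwidth of a matrix within relative distance $\varepsilon$ of $A$. Their main result, Theorem 3.8 (printed as "Theory 3.8"), bounds the $\varepsilon$-bandwidth of each exponential met in the SSA. Their Theorem 4.1 states that their filtering algorithm terminates. Three questions are considered here.

1) Can the main theorem be proved without first developing a perturbation theory for $\beta$?

2) Can termination be proved without a limiting argument, and how many iterations are needed?

3) Can the bound in the main theorem be an equality?

The proof in Ref. [8] is the only earlier proof of the main theorem known to us, and it is reviewed in Section 2. In Section 3, the direct proof is given. Its ingredients are not new: it applies the polynomial argument of Refs. [2–7] to an approximant that is already implicit in Ref. [8]. The simplification is that every intermediate estimate of an $\varepsilon$-bandwidth is removed. The second and third questions are answered in Sections 4 and 5, and Section 6 concludes the paper.

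Throughout, matrices are complex and $n\times n$, and $a_{rs}$ denotes an element of $A$. The norm $\|\cdot\|$ is arbitrary, except that $\|I\|\ge1$ is assumed in Section 4. This covers all the compatible norms allowed in Ref. [8].

# 2. Existing proof

With Taylor order $M\ge0$ and $K\ge0$ squarings, the SSA evaluates the polynomial

$$p_{MK}(z)=\left(\sum_{j=0}^{M}\frac{(z2^{-K})^j}{j!}\right)^{2^K},\qquad \deg p_{MK}=M2^K, \tag{2.1}$$

which is denoted $F_{MKK}$ in Ref. [8]. The argument there, with its original numbering, runs as follows.

Lemma 3.1 bounds the bandwidths of sums and products. From it, Lemma 3.5 obtains the bandwidth of a matrix polynomial by induction along Horner's scheme, then its real bandwidth, and then its $\varepsilon$-bandwidth. Lemma 3.3 gives the monotonicity of $\beta$ in the tolerance. From it, Lemma 3.4 compares the $\varepsilon$-bandwidths of two nearby matrices, with a shifted and rescaled tolerance. Lemma 3.7 joins these two branches. The theorem is then deduced for $i=N$ and transferred to general $i$.

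Thus the $\varepsilon$-bandwidth of a polynomial in $H$ is estimated first, and the estimate is afterwards moved to the exponential. Since $\beta$ is a minimum, however, it is enough to exhibit one matrix that is both close to the exponential and narrowly banded.

# 3. Direct proof of the sparsity bound

We first recall the definitions, and then prove the theorem from them alone.

## 3.1 Measures of sparsity

The upper and lower bandwidths of $A$ are the least integers $u,v\ge0$ such that

$$-v\le s-r\le u\quad\text{whenever } a_{rs}\ne0, \tag{3.1}$$

and the bandwidth is $l(A)=u+v$. The requirement $u,v\ge0$ is standard [6, Definition 2.2]. It is not written in Eq. (3.1) of Ref. [8], but it is used tacitly in Lemma 3.5(a) there, where adding a multiple of $I$ must not increase the bandwidth. The effect of omitting it is discussed in Section 5.2.

**Definition 3.1** [8] *For a matrix $A$ and $\varepsilon\ge0$, the real bandwidth and the $\varepsilon$-bandwidth are*

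$$\lambda(A)=\min_P l(PAP^{\mathrm T}),\qquad \beta(\varepsilon,A)=\min\{\lambda(X):\ \|A-X\|\le\varepsilon\|A\|\}, \tag{3.2}$$

*where $P$ runs over the permutation matrices.*

## 3.2 Bound for the matrix exponential

The following is Theorem 3.8 of Ref. [8]. Condition (3.3) is the condition $\varepsilon_{MKK}(A,B)\le\varepsilon$ of that paper, multiplied by $\|e^A\|$.

**Theorem 3.2** *Let $H,\bar H\in\mathbb C^{n\times n}$, $0\le i\le N$ and $\varepsilon>0$. Put $A=H2^{i-N}$ and $B=\bar H2^{i-N}$, and suppose that $\|e^A-e^B\|<\varepsilon\|e^A\|$. Then some pair $(M,K)$ satisfies*

$$\|e^A-p_{MK}(A)\|+\|p_{MK}(A)-p_{MK}(B)\|\le\varepsilon\|e^A\|. \tag{3.3}$$

*If $\bar\alpha$ is the least value of $M2^K$ over such pairs, then*

$$\beta\big(\varepsilon,e^{H2^{i-N}}\big)\le\bar\alpha\,\lambda(\bar H). \tag{3.4}$$

***Proof.*** For $K=0$ and $M\to\infty$, the left side of (3.3) tends to $\|e^A-e^B\|<\varepsilon\|e^A\|$, so such pairs exist. Choose one with $M2^K=\bar\alpha$, and put $X=p_{MK}(B)$. By (3.3) and the triangle inequality, $\|e^A-X\|\le\varepsilon\|e^A\|$. Hence $\beta(\varepsilon,e^A)\le\lambda(X)$.

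By the definition of $\lambda$, there are a permutation $\pi$ and integers $u,v\ge0$ with $u+v=\lambda(\bar H)$ such that

$$-v\le\pi(s)-\pi(r)\le u\quad\text{whenever }\bar h_{rs}\ne0. \tag{3.5}$$

The matrix $X$ is a linear combination of $I,\bar H,\dots,\bar H^{\bar\alpha}$. So if $x_{rs}\neq0$, there is a chain $r=r_0,r_1,\dots,r_k=s$ with $0\le k\le\bar\alpha$ and every $\bar h_{r_{j-1}r_j}\ne0$. Summing (3.5) along the chain gives

$$-\bar\alpha v\le-kv\le\pi(s)-\pi(r)\le ku\le\bar\alpha u.$$

Therefore $\lambda(X)\le\bar\alpha(u+v)=\bar\alpha\lambda(\bar H)$. ■

The second paragraph of the proof uses only the degree of the polynomial. Hence, for every matrix $F$ and every polynomial $p$ of degree at most $d$,

$$\|F-p(\bar H)\|\le\varepsilon\|F\|\quad\Longrightarrow\quad\beta(\varepsilon,F)\le d\,\lambda(\bar H). \tag{3.6}$$

Lemma 3.5(c), Corollary 3.6 and Lemma 3.7 of Ref. [8] are instances of (3.6), the last after a triangle inequality. They are thus recovered as by-products, although the proof does not need them.

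# 4. Termination of the filter

The filter of Ref. [8] searches for a matrix $R_k$ of small elements that can be removed from $A$. In the present notation, it reads as follows.

---

**Algorithm 4.1** [8] The inputs are a matrix $A$ and numbers $\varepsilon_g>0$ and $e_r>0$.

1. Set $m_0=b_0=1$, $R_0=A$ and $k=0$.
2. While $b_k>(1+e_r)\varepsilon_g$:
   - increase $k$ by one and set $\tau_k=\varepsilon_g/m_{k-1}$;
   - obtain $R_k$ from $R_{k-1}$ by zeroing all elements of modulus greater than $\tau_k$;
   - set $b_k=\|R_k\|$ and $m_k=b_k/\tau_k$.
3. Return $A-R_k$.

---

Termination is proved in Ref. [8] by considering the limits of $b_k$, $m_k$ and $\tau_k$. It is enough to observe that $m_k$ is bounded but grows geometrically while the loop continues.

**Theorem 4.1** *Suppose that $\|I\|\ge1$, and let $C=\max\{\|X\|:\ |x_{rs}|\le1\text{ for all }r,s\}$. Then Algorithm 4.1 stops after at most $1+\log C/\log(1+e_r)$ iterations. For the Frobenius norm, $C=n$.*

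***Proof.*** We have $m_0=1\le C$, and $m_k=\|R_k/\tau_k\|\le C$ for $k\ge1$. If iteration $k+1$ is entered, then $b_j>(1+e_r)\varepsilon_g$ for $1\le j\le k$, so

$$m_j=m_{j-1}b_j/\varepsilon_g>(1+e_r)m_{j-1}.$$

In particular, all the divisions are by positive numbers, and $(1+e_r)^k\le m_k\le C$. Taking logarithms gives the bound. For the Frobenius norm, $C$ is attained by the matrix of ones. ■

# 5. Example

One family of Toeplitz matrices shows both that (3.4) is sharp and that the sign convention in (3.1) is needed.

## 5.1 Equality in the bound

Fix integers $d,w\ge1$ and $n>dw$. Let $W$ have ones on its first $w$ superdiagonals and zeros elsewhere. For $0<t\le1$, take

$$H=\bar H=tW,\qquad i=N,\qquad\varepsilon=t^{d+1/2}. \tag{5.1}$$

Clearly $\lambda(\bar H)\le w$. As $t\to0$, we have $\|e^H-p_{d0}(H)\|=O(t^{d+1})$ and $\|e^H\|\to\|I\|>0$. So for small $t$ the pair $(d,0)$ satisfies (3.3), and $\bar\alpha\le d$.

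For $1\le s\le dw+1$, the number $s-1$ is a sum of $k$ integers from $\{1,\dots,w\}$ for some $0\le k\le d$. Since $W$ is nonnegative,

$$(e^H)_{1s}\ge t^k/k!\ge t^d/d!.$$

By the equivalence of norms, the elements of any $X$ with $\|e^H-X\|\le\varepsilon\|e^H\|$ differ from those of $e^H$ by $O(t^{d+1/2})$, uniformly in $X$. For small $t$, every such $X$ therefore has at least $dw+1$ nonzero elements in one row. After any renumbering, these lie on distinct diagonals, so $\lambda(X)\ge dw$. Together with Theorem 3.2, this gives

$$dw\le\beta(\varepsilon,e^H)\le\bar\alpha\lambda(\bar H)\le dw.$$

Hence equality in (3.4) occurs for all prescribed positive integers $\bar\alpha=d$ and $\lambda(\bar H)=w$.

## 5.2 Signed bandwidths

Read literally, Eq. (3.1) of Ref. [8] allows $u$ or $v$ to be negative. Denote the resulting quantities by $l^*$, $\lambda^*$ and $\beta^*$, with $l^*(0)=0$. Then $l^*\le l$, with equality except for nonzero strictly triangular matrices. In particular, $\beta^*\le\beta$.

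Suppose that no renumbering turns $\bar H$ into a nonzero strictly triangular matrix, which is the case whenever $\bar H$ is not nilpotent. Then $\lambda^*(\bar H)=\lambda(\bar H)$, and Theorem 3.2 also gives the literal statement:

$$\beta^*(\varepsilon,e^A)\le\beta(\varepsilon,e^A)\le\bar\alpha\lambda^*(\bar H).$$

In the remaining case, the literal statement can be false. Take $w=1$ and small $t$ in (5.1). Then $\bar H$ has a single nonzero diagonal, so $\lambda^*(\bar H)=0$, whereas the count of diagonals in Section 5.1 gives $\beta^*(\varepsilon,e^H)\ge d\ge1$.

# 6. Conclusions

With the usual nonnegative bandwidths, the main theorem of Ref. [8] follows by testing the definition of the $\varepsilon$-bandwidth on the single matrix $p_{MK}(\bar H2^{i-N})$. The triangle inequality controls its error, and a telescoping sum controls its real bandwidth. No perturbation lemma, rescaling of tolerances or separate treatment of $i=N$ is required, and the bound is attained. The termination of the filter follows from the geometric growth of one bounded sequence. In the Frobenius norm, it takes at most $1+\log n/\log(1+e_r)$ iterations.
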